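# A Short Proof of the Path Length and Variance Bounds for Adaptive Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinhardt & Liang (2014) showed that, for bounded losses and a small fixed step size, an optimistic variant of exponentiated gradient has regret controlled by the path length or the variance of the comparator's losses. We give a short, self-contained proof for the same algorithm, covering vectors and matrices, with or without a trace constraint. One second-derivative estimate supplies every trace inequality needed, including Golden–Thompson. One telescoping identity replaces the cone-valued Follow-the-Regularized-Leader (FTRL) analysis and improves the additive constant in the variance bound.

## 1. Introduction

**Setting.** All matrices are real, symmetric and $n\times n$. In round $t=1,\dots,T$ the learner receives a hint $M_t$, chooses $W_t\in S$, and observes the loss matrix $Z_t$. Its regret against $U\in S$ is
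$$\mathrm{Regret}(U)=\sum_{t=1}^T\operatorname{tr}((W_t-U)Z_t).$$
We treat two cases together, each with a potential $\Phi$ and a prediction map $G$.

| Case | $S$ | $\Phi(B)$ | $G(B)$ |
|---|---|---|---|
| Trace constrained | $W\succeq0,\ \operatorname{tr}W=1$ | $\log\operatorname{tr}e^B$ | $e^B/\operatorname{tr}e^B$ |
| Unconstrained | $W\succeq0$ | $\operatorname{tr}e^B$ | $e^B$ |

The algorithm of Steinhardt & Liang (2014), with step size $\eta>0$, is
$$
\begin{aligned}
B_1&=-\log(n)I,\\
W_t&=G(B_t-\eta M_t),\\
B_{t+1}&=B_t-\eta Z_t-\eta^2(Z_t-M_t)^2 .
\end{aligned}\tag{1}
$$
In the constrained case, starting from $B_1=0$ gives the same predictions. Learning from experts is the special case of diagonal matrices. Define
$$C(U)=1+(\log(n)-1)\operatorname{tr}U+\operatorname{tr}(U\log U),$$
with $0\log0=0$. Note that $C(U)\le\log(n)$ when $\operatorname{tr}U=1$.

**Theorem 1.1.** *Suppose that $\|Z_t\|_{\rm op}\le1$, $\|M_t\|_{\rm op}\le1$ and $0<\eta\le\frac14$. In both cases, the updates (1) satisfy, for all $U\in S$,*
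$$\mathrm{Regret}(U)\le\frac{C(U)}{\eta}+\eta\sum_{t=1}^T\operatorname{tr}\big(U(Z_t-M_t)^2\big).\tag{2}$$
*If $M_t=\frac1t\sum_{s<t}Z_s$, then, with $\bar Z=\frac1T\sum_tZ_t$ and $V=\sum_t(Z_t-\bar Z)^2$,*
$$\mathrm{Regret}(U)\le\frac{C(U)}{\eta}+\eta\big(2\operatorname{tr}(UV)+2\operatorname{tr}U\big).\tag{3}$$

The path length bound is (2) with $M_t=Z_{t-1}$ and $Z_0=0$. Inequality (2) contains Propositions 3.3, 4.1, D.1 and D.2 of Steinhardt & Liang. Inequality (3) is their variance bound, with the additive constant $6$ lowered to $2$.

**What is simplified.** The original proof of (2) computes a Fenchel conjugate for each domain, applies a general mirror descent bound, and imports the Golden–Thompson inequality. We keep its telescoping of the potential, but derive all of the trace inequalities from a single elementary estimate (Lemma 2.1). The original proof of (3) adds a lemma on minimizers in the semidefinite order, an FTRL lemma for cone-valued losses, a matrix Young's inequality, and a self-bounding argument. We replace all four by the identity (9). Beyond calculus and the spectral theorem, no outside result is used.

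**Earlier work.** The use of hints follows Rakhlin & Sridharan (2012), and the scalar inequality (7) is the one behind the Prod algorithm of Cesa-Bianchi et al. (2007). Chen et al. (2021) remove the need to tune $\eta$ in the vector case, using a different algorithm and a longer analysis.

The inequalities in Lemma 2.1 are classical: they are the Peierls–Bogoliubov and Golden–Thompson inequalities (Golden, 1965; Thompson, 1965). The latter is usually proved through the Lie product formula (see Forrester & Thompson, 2014). Other routes use pinching (Sutter et al., 2016), a matrix binomial inequality (Kumar & Meka, 2026), or the concavity theorem of Lieb (1973). We follow the last route, but use concavity only along segments starting at $I$. There it is immediate from a standard Hessian bound (e.g., Klartag & Lehec, 2024, Corollary 56). This shortcut may well be folklore.

Identity (9) is the matrix form of the variance update of Welford (1962). Foster & Hart (2023, Section 3) use the vector form to bound the error of running-mean forecasts.

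**Outline.** In Section 2, we prove the trace inequalities. In Section 3, we deduce (2), and in Section 4, we deduce (3). This completes the proof of Theorem 1.1. Finally, in Section 5, we record the doubling argument that tunes $\eta$.

## 2. Properties of the Trace Exponential

**Lemma 2.1.** *In both cases, for all $A$ and $D$, and with $W=G(A)$,*
$$\operatorname{tr}(WD)\ \le\ \Phi(A+D)-\Phi(A)\ \le\ \operatorname{tr}\big(W(e^D-I)\big).\tag{4}$$

The idea is to join $A$ to $A+D$ by two curves. The trace exponential is convex along one and concave along the other, and the two bounds are the tangent lines at $A$.

*Proof.* **Second derivative.** Let $H=H(s)$ be a smooth curve of symmetric matrices, and let $f(s)=\operatorname{tr}e^{H(s)}$. Integrating the $r$-derivative of $e^{rK}e^{(1-r)H}$ gives $e^K-e^H=\int_0^1e^{rK}(K-H)e^{(1-r)H}dr$, and hence $(e^H)'=\int_0^1e^{rH}H'e^{(1-r)H}dr$. Therefore $f'=\operatorname{tr}(e^HH')$. Differentiating again, and evaluating the trace in an orthonormal eigenbasis of $H(s)$ with eigenvalues $h_i$, we get
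$$f''=\operatorname{tr}(e^HH'')+\sum_{i,j}(H'_{ij})^2\int_0^1e^{rh_i+(1-r)h_j}\,dr .\tag{5}$$
By convexity of the scalar exponential, the integral lies between $0$ and $\frac12(e^{h_i}+e^{h_j})$. Thus
$$\operatorname{tr}(e^HH'')\ \le\ f''\ \le\ \operatorname{tr}\big(e^H(H''+(H')^2)\big).\tag{6}$$

**Unconstrained case.** First take $H(s)=A+sD$. Then $H''=0$, so $f$ is convex by (6), and
$$\Phi(A+D)-\Phi(A)=f(1)-f(0)\ge f'(0)=\operatorname{tr}(e^AD).$$
Next let $Y=e^D-I$ and take $H(s)=A+\log(I+sY)$. This is defined on $[0,1]$ because $I+sY=(1-s)I+se^D\succ0$. Diagonalizing $Y$ shows that $H'=Y(I+sY)^{-1}$ and $H''=-(H')^2$. So $f$ is concave by (6), and
$$\Phi(A+D)-\Phi(A)=f(1)-f(0)\le f'(0)=\operatorname{tr}(e^AY).$$

**Trace constrained case.** Adding a multiple of $I$ to $A$ changes no term of (4), so we may assume that $\operatorname{tr}e^A=1$ and $W=e^A$. The upper bound then follows from the unconstrained one and $\log x\le x-1$. For the lower bound, let $c=\operatorname{tr}(WD)$ and apply the unconstrained lower bound to $D-cI$. It gives $e^{-c}\operatorname{tr}e^{A+D}\ge1$, that is, $\Phi(A+D)\ge c$. $\square$

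Readers interested only in experts can skip the first step. For diagonal matrices, the unconstrained lower bound is $e^x\ge1+x$, and the unconstrained upper bound is an equality.

## 3. Bound for Arbitrary Hints

We need the scalar inequality
$$e^{-x-x^2}\le1-x\qquad\text{for }x\le\tfrac12.\tag{7}$$
It holds because $\log(1-x)+x+x^2$ vanishes at $0$, and its derivative $x(1-2x)/(1-x)$ has the sign of $x$ for $x<\frac12$.

*Proof of (2).* Fix $t$, and write $A=B_t-\eta M_t$ and $X=\eta(Z_t-M_t)$. Then
$$W_t=G(A),\qquad B_t=A+\eta M_t,\qquad B_{t+1}=A-X-X^2.$$
Since $X\preceq\frac12I$, applying (7) to the eigenvalues of $X$ gives $e^{-X-X^2}-I\preceq-X$. The two halves of (4) therefore yield
$$\eta\operatorname{tr}(W_tM_t)\le\Phi(B_t)-\Phi(A),\qquad\operatorname{tr}(W_tX)\le\Phi(A)-\Phi(B_{t+1}).$$
Adding these and summing over $t$, we obtain
$$\eta\sum_{t=1}^T\operatorname{tr}(W_tZ_t)\le\Phi(B_1)-\Phi(B_{T+1}).\tag{8}$$

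By continuity we may assume that $U\succ0$. In both cases $G(\log U)=U$ and $\Phi(B_1)-\Phi(\log U)=1-\operatorname{tr}U$. The lower bound in (4), with $A=\log U$ and $D=B_{T+1}-\log U$, now gives
$$
\begin{aligned}
\Phi(B_1)-\Phi(B_{T+1})&\le1-\operatorname{tr}U+\operatorname{tr}(U\log U)-\operatorname{tr}(UB_{T+1})\\
&=C(U)+\eta\sum_{t=1}^T\operatorname{tr}(UZ_t)+\eta^2\sum_{t=1}^T\operatorname{tr}\big(U(Z_t-M_t)^2\big).
\end{aligned}
$$
Combining this with (8) and dividing by $\eta$ completes the proof. $\square$

## 4. Variance Bound

*Proof of (3).* The hints have norm at most $1$ and satisfy $(t+1)M_{t+1}=tM_t+Z_t$. Squaring this relation gives
$$\frac{t}{t+1}(Z_t-M_t)^2=Z_t^2+tM_t^2-(t+1)M_{t+1}^2.\tag{9}$$
No commutativity is needed, since the cross term on each side is $-\frac{t}{t+1}(Z_tM_t+M_tZ_t)$. Now sum over $t$, using $M_1=0$, $M_{T+1}=\frac{T}{T+1}\bar Z$ and $\sum_tZ_t^2=V+T\bar Z^2$:
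$$\sum_{t=1}^T\frac{t}{t+1}(Z_t-M_t)^2=V+\frac{T}{T+1}\bar Z^2\preceq V+I.\tag{10}$$
Since $\frac t{t+1}\ge\frac12$, we have $\sum_t(Z_t-M_t)^2\preceq2V+2I$. Substituting into (2) proves (3). $\square$

**Leading constant.** Steinhardt & Liang also obtain $(1+\epsilon)V+\frac6\epsilon I$ for $0<\epsilon\le1$. A sharper bound can be read off from (10). We have $(1+\epsilon)\frac t{t+1}\ge1$ for $t\ge1/\epsilon$. For smaller $t$ the shortfall is at most $\frac1{t+1}$, and $(Z_t-M_t)^2\preceq4I$. Hence
$$\sum_{t=1}^T(Z_t-M_t)^2\preceq(1+\epsilon)V+\big(1+\epsilon+4\log\lceil1/\epsilon\rceil\big)I,\tag{11}$$
and the coefficient of $I$ is at most $2+4/\epsilon\le6/\epsilon$.

## 5. Adaptive Step Size

This section is not needed for Theorem 1.1. It uses the standard doubling trick to recover the step size guarantee of Steinhardt & Liang (Theorem E.1), which applies to any linear losses $z_t$ and corrections $a_t$.

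**Assumptions.** Let $b,C>0$. Suppose that a base algorithm, started after any round $r$ with any $0<\eta\le\sqrt{C/b}$, satisfies
$$\sum_{r<s\le t}\langle w_s-u,z_s\rangle\le\frac C\eta+\eta\sum_{r<s\le t}\langle u,a_s\rangle\tag{12}$$
for all $t>r$ and all feasible $u$. Suppose also that $\langle u,a_t\rangle\ge0$ and $\langle w_t-u,z_t\rangle\le b$ for all feasible $u$. The original proof uses these last two conditions as well, with $b$ denoted by $B$. In the trace constrained case of Theorem 1.1 with $n\ge2$, all the assumptions hold for $a_t=(Z_t-M_t)^2$, $C=\log(n)$ and $b\ge16\log(n)$.

**Algorithm.** Let $u_t$ minimize $\sum_{s\le t}\langle u,z_s\rangle$, and set $Q_t=\sum_{s\le t}\langle u_t,a_s\rangle$. In epoch $j$, beginning with $j=0$, run the base algorithm afresh with $\eta_j=2^{-j}\sqrt{C/b}$. Call round $t$ an *overflow* if $Q_t>4^{j+1}b$. After an overflow, move to the first epoch $j'$ with $Q_t\le4^{j'+1}b$.

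**Proposition 5.1.** *Under these assumptions, with $Q=\max(b,\max_tQ_t)$, the regret is at most $b\log_4(Q/b)+10\sqrt{CQ}$.*

*Proof.* Every epoch $j$ that is reached has $4^jb\le Q$, so there are at most $\log_4(Q/b)$ overflows. Let $R_t=\sum_{s\le t}\langle w_s-u_t,z_s\rangle$ and $R_0=0$. For $r<t$, the optimality of $u_r$ gives
$$R_t-R_r\le\sum_{r<s\le t}\langle w_s-u_t,z_s\rangle .$$
An overflow therefore increases $R$ by at most $b$. The other rounds of epoch $j$, if there are any, form an initial interval $(r,t]$ of that epoch with $Q_t\le4^{j+1}b$. By (12), they increase $R$ by at most $C/\eta_j+\eta_jQ_t\le5\cdot2^j\sqrt{Cb}$. The sum of these terms over $2^j\le\sqrt{Q/b}$ is at most $10\sqrt{CQ}$. $\square$
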